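# A SHORT PROOF OF A BASIC CONVERGENCE RESULT FOR PARTICLE FILTERING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Schön and Ljung studied a particle filter that repropagates its $N$ particles whenever their total likelihood is too small. They showed that, at a fixed time, its estimate of the conditional mean has fourth-moment error $\mathcal O(N^{-2})$ and converges almost surely, provided that the likelihood is bounded and stays bounded when multiplied by $|x|^4$. We give a short, self-contained proof. It is a single induction built on one pointwise inequality, and it never involves the distribution of the repropagated particles. For bounded likelihoods, the same argument gives the rate $N^{-1/2}$ in every $L^p$, $p<\infty$, for any test function whose product with the current likelihood is bounded. Two examples show that neither the repropagation nor the bound on the likelihood can simply be omitted.

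**Keywords:** Nonlinear filtering, particle filter, convergence, unbounded functions

## 1. INTRODUCTION

Let a state $x_t\in\mathbb R^{n_x}$ and a measurement $y_t$ be generated by

$$x_{t+1}=f(x_t,t)+v_t,\tag{1a}$$
$$y_t=h(x_t,t)+e_t.\tag{1b}$$

The initial state and all the noise variables are mutually independent, and $e_t$ has density $p_e(\cdot,t)$. All functions are Borel. The filtering problem asks for the posterior distribution $\pi_t$ of $x_t$ given $y_{1:t}=(y_1,\dots,y_t)$, and in particular for its mean

$$\hat x_t=\mathrm E(x_t\mid y_{1:t}).\tag{2}$$

The particle filter (Gordon *et al.* 1993) replaces $\pi_t$ by a weighted sample of size $N$. The classical error bounds for this approximation concern bounded test functions (Del Moral and Miclo 2000, Crisan and Doucet 2002), and so do not cover (2).

Hu *et al.* (2007, 2008) obtained a fourth-moment bound for (2) after adding a test on the likelihoods to the algorithm. Their result was extended to other moments by Hu *et al.* (2011) and to general importance distributions by Mbalawata and Särkkä (2014). For the filter without the test, Crisan and Míguez (2014) proved almost sure convergence for unbounded functions under integrability conditions, without a rate.

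The proof of Hu *et al.* carries two estimates, an error bound and a moment bound for the unbounded function, through the three stages of prediction, update and resampling. The journal version also has to control how the test distorts the distribution of the particles. Our purpose is to prove their theorem without this apparatus. Two observations make that possible.

* The test function enters the estimate only through its product with the likelihood, and this product is bounded. Sampling errors are therefore needed only for bounded functions.
* The first propagation is accepted unless its average likelihood is far from its limit. On that rare event it is enough to know that the estimate is $\mathcal O(N)$, which the test itself guarantees.

The tools are not new. Induction over time with $L^p$ bounds for bounded functions is standard; see Proposition 2.1(a) of Crisan and Míguez (2014). Centring the test function and splitting on the size of the denominator appear, for example, in Douc *et al.* (2011). Offsetting a crude bound on a ratio by a higher power of the error in its denominator is the device of Doukhan and Lang (2009), which Agapiou *et al.* (2017, Theorem 2.3) used for importance sampling. There the crude bound requires moments of the test function under the sampling distribution. What we add is that the likelihood test supplies a deterministic bound instead, which lets one inequality handle both the unbounded function and the repropagation. No result from these papers is used in the proof.

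To state the filter recursion, fix the measurements and write $(\nu,\phi)=\int\phi\,d\nu$. Define the likelihood and the transition operator by

$$\rho_s(x)=p_e(y_s-h(x,s),s),\qquad K_s\psi(x)=\mathrm E\,\psi\big(f(x,s-1)+v_{s-1}\big).$$

Starting from the law $\pi_0$ of $x_0$, Bayes' rule gives

$$(\pi_s,\phi)=\frac{(\pi_{s-1},K_s(\rho_s\phi))}{a_s},\qquad a_s=(\pi_{s-1},K_s\rho_s),\tag{3}$$

as long as the normalizing constants $a_s$ are positive and finite.

## 2. A PARTICLE FILTER

We consider the filter of Hu *et al.* (2007), with thresholds $\gamma_s>0$ that do not depend on $N$.

**Algorithm 1.** Particle filter with a likelihood test

1. Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$, and set $s=1$.
2. Propagate: put $\tilde x_s^i=f(x_{s-1}^i,s-1)+v_{s-1}^i$, where the $v_{s-1}^i$ are fresh independent copies of $v_{s-1}$.
3. Test: return to step 2 unless
$$\sum_{i=1}^N\rho_s(\tilde x_s^i)\ge\gamma_s.\tag{4a}$$
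4. Weight: define the probability measure $\pi_s^N$ by
$$(\pi_s^N,\phi)=\frac{\sum_{i=1}^N\rho_s(\tilde x_s^i)\phi(\tilde x_s^i)}{\sum_{i=1}^N\rho_s(\tilde x_s^i)}.\tag{5}$$
5. Resample: draw $x_s^1,\dots,x_s^N$ independently from $\pi_s^N$. Increase $s$ by one and go to step 2.

The estimate $\hat x_t^N$ is the mean of $\pi_t^N$.

Two details need to be fixed. First, Hu *et al.* (2007) state the test as (4a), whereas their proof uses a lower bound on the average likelihood. We cover both readings by allowing (4a) to be replaced by

$$\frac1N\sum_{i=1}^N\rho_s(\tilde x_s^i)\ge\gamma_s,\qquad\text{where }0<\gamma_s<a_s.\tag{4b}$$

The restriction in (4b) puts the threshold below the limit of the average. In (4a), any $\gamma_s>0$ is allowed.

Second, in some models the loop in steps 2 and 3 may never end, for instance when the noises have bounded support. In that case we let $\pi_s^N$ be the unit mass at the origin and proceed to step 5. This convention has no effect when the algorithm terminates.

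## 3. THE MAIN RESULT

From now on, $\mathrm E$ and "with probability one" refer to the random draws in Algorithm 1, with the measurements held fixed. "Almost all records" refers to the distribution of $y_{1:t}$.

**Theorem 1** (Hu *et al.* 2007). Consider the system (1) and fix $t$. Suppose that, for all $s\le t$ and all $y_s$,

$$\sup_x\rho_s(x)<\infty,\tag{6a}$$
$$\sup_x|x|^4\rho_s(x)<\infty.\tag{6b}$$

Let $\hat x_t^N$ be computed by Algorithm 1, with either (4a) or (4b). Then, for almost all records $y_{1:t}$, as $N\to\infty$,

$$\mathrm E|\hat x_t-\hat x_t^N|^4=\mathcal O(N^{-2}),\tag{7a}$$
$$\hat x_t^N\to\hat x_t\quad\text{with probability one.}\tag{7b}$$

**PROOF.** See Appendix A.

*Remark 1.* The original statement displays only (6b). Condition (6a) belongs to its proof, which imposes a finiteness condition (H1) on the likelihood and uses $\sup\rho_s$ as a finite constant. We display it because the theorem is false without it, even if the likelihood is finite at every point (Example 2). It holds whenever $p_e(\cdot,s)$ is bounded. The original statement also assumes that $y_{1:t}$ has a joint density, which is automatic in (1).

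## 4. ILLUSTRATION

The two examples below explain the roles of the test and of (6a). They are not needed for the proof. In both, the state is scalar, $t=1$ and $f=0$, so that propagated particles are independent copies of $v_0$. We omit the time index.

**Example 1** (The test cannot be omitted). Let $h(x)=x$, let $e$ be standard Gaussian, and let $P(v_0>r)=(1+\log r)^{-1}$ for $r\ge1$. Conditions (6a) and (6b) hold, and $\hat x$ is finite.

Without step 3, the estimate is a convex combination of $N$ independent copies of $v_0$, and is at least their minimum. Hence

$$\mathrm E\,\hat x^N\ge\int_1^\infty(1+\log r)^{-N}\,dr=\infty\quad\text{for every }N.$$

Hu *et al.* (2007) asked whether their modification is necessary. For (7a), under the hypotheses of Theorem 1 alone, it cannot be removed.

**Example 2** (Condition (6a) cannot be omitted). Let $v_0$ be uniform on $(0,1)$. Put $h(x)=-1/x$ on $(0,1)$ and $h(x)=|x|$ elsewhere. With $c=6/\pi^2$, let

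$$p_e(u)=cn^4\quad\text{for }n\le u<n+n^{-6},\quad n=1,2,\dots,$$

and $p_e(u)=0$ otherwise. This density vanishes for $u<1$ and is at most $u^4$. Thus $x^4\rho(x)$ is at most $(1+|y|)^4$ on $(0,1)$ and at most $y^8$ elsewhere, so (6b) holds for every $y$.

Fix $y$. Then $0<a\le1$ and $0<\hat x<1$. For large $n$, the likelihood equals $cn^4$ on an interval $I_n\subset(0,1/(n-y)]$ whose length is asymptotic to $n^{-8}$. Take the least $n$ with $cn^4\ge8Na/\hat x$, so that $n$ is of order $N^{1/4}$.

Let $A_i$ be the event that, in the first propagation, particle $i$ falls in $I_n$ and the other likelihoods sum to at most $2Na$. These events are disjoint, since $cn^4>2Na$. By independence and Markov's inequality, each has probability at least $|I_n|/2$. Their union therefore has probability at least $\kappa/N$, for some $\kappa>0$ and all large $N$. On this union, for large $N$, the test is passed and

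$$\hat x^N\le\frac1{n-y}+\frac{2Na}{cn^4}\le\frac{\hat x}2.$$

So (7a) fails for every $y$. If the runs for different $N$ are independent, (7b) fails too, by the second Borel–Cantelli lemma.

## 5. CONCLUDING COMMENTS

The proof shows somewhat more than Theorem 1. Given (6a), condition (6b) can be weakened to the boundedness of $|x|\rho_t(x)$ at the final time only, and the error is then $\mathcal O(N^{-1/2})$ in every $L^p$, $p<\infty$. No moments of the initial state or of the process noise are required, and no transition density.

As in the original theorem, the time is fixed, and the constants may depend on $t$ and on the measurements. Nothing is claimed about uniformity in time.

## Appendix A. PROOF OF THEOREM 1

Write $\|\xi\|_p=(\mathrm E|\xi|^p)^{1/p}$ for a random variable, and $\|\psi\|_\infty=\sup|\psi|$ for a function. Theorem 1 is a special case of the following statement.

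**Proposition 1.** Fix a record for which $\rho_s$ is bounded and $a_s>0$ for $s=1,\dots,t$. If $\phi$ is a real function with $\rho_t\phi$ bounded, then for every even integer $p\ge2$,

$$\big\|(\pi_t^N,\phi)-(\pi_t,\phi)\big\|_p=\mathcal O(N^{-1/2}).\tag{A.1}$$

We need one standard fact, a special case of the Marcinkiewicz–Zygmund inequality, and include its usual counting proof.

**Lemma 1.** If $z^1,\dots,z^N$ are independent and identically distributed, $\psi$ is bounded and $p=2m$ is even, then

$$\Big\|\frac1N\sum_{i=1}^N\psi(z^i)-\mathrm E\psi(z^1)\Big\|_p\le\frac{p\|\psi\|_\infty}{\sqrt N}.$$

*Proof.* Put $\xi_i=\psi(z^i)-\mathrm E\psi(z^i)$ and expand $\mathrm E(\sum_i\xi_i)^p$. A term vanishes if some index occurs in it exactly once. Each remaining term has at most $m$ distinct indices, so it arises by choosing a list of $m$ indices and assigning an entry of the list to each of the $p$ factors. There are thus at most $N^mm^p$ such terms, each at most $(2\|\psi\|_\infty)^p$. Take the $p$th root and divide by $N$. ∎

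**Proof of Proposition 1.** We use induction on $t$, for all $p$ and $\phi$ at once. Set $\pi_0^N=\pi_0$ and $\rho_0=1$, so that there is nothing to prove for $t=0$. Assume the result at time $t-1$, and drop the index $t$ from $K_t$, $\rho_t$, $a_t$ and $\gamma_t$.

**(1). The first propagation.** Let $z^1,\dots,z^N$ be the particles from the first execution of step 2 at time $t$, whether or not they pass the test. Given $\pi_{t-1}^N$, each is obtained by drawing from $\pi_{t-1}^N$ and applying the dynamics, independently of the others. For bounded $\psi$, put

$$\Delta(\psi)=\frac1N\sum_{i=1}^N\psi(z^i)-(\pi_{t-1},K\psi).$$

Add and subtract $(\pi_{t-1}^N,K\psi)$, the conditional mean of $\psi(z^i)$. Lemma 1, applied conditionally, gives

$$\|\Delta(\psi)\|_p\le\frac{p\|\psi\|_\infty}{\sqrt N}+\big\|(\pi_{t-1}^N,K\psi)-(\pi_{t-1},K\psi)\big\|_p=\mathcal O(N^{-1/2})\tag{A.2}$$

for every even $p$. The induction hypothesis applies because $\rho_{t-1}K\psi$ is bounded.

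**(2). A pointwise bound on the error.** By (3), $(\pi_t,\phi)$ is finite. Subtracting a constant from $\phi$ leaves the error unchanged and keeps $\rho\phi$ bounded, so we may assume $(\pi_t,\phi)=0$. Then (3) gives

$$\frac1N\sum_{i=1}^N\rho(z^i)\phi(z^i)=\Delta(\rho\phi),\qquad\frac1N\sum_{i=1}^N\rho(z^i)=a+\Delta(\rho).$$

Take $b=a/2$ and $N\ge2\gamma/a$ for the test (4a), or $b=\gamma$ for (4b). In both cases $0<b<a$, and particles with average likelihood at least $b$ are accepted. Put $D=|\Delta(\rho)|/(a-b)$.

If $D\le1$, then $a+\Delta(\rho)\ge b$. The first propagation is accepted, and (5) gives $|(\pi_t^N,\phi)|\le|\Delta(\rho\phi)|/b$.

If $D>1$, we use only that the denominator in (5) is at least $\gamma$ for whichever particles are accepted. This gives $|(\pi_t^N,\phi)|\le CN$ with $C=\|\rho\phi\|_\infty/\gamma+|\phi(0)|$, where the last term covers a loop that never ends.

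In both cases, therefore,

$$|(\pi_t^N,\phi)|\le\frac{|\Delta(\rho\phi)|}{b}+CND^3.\tag{A.3}$$

The functions $\rho\phi$ and $\rho$ are bounded, so (A.2) with exponents $p$ and $3p$ yields

$$\|(\pi_t^N,\phi)\|_p\le\frac{\|\Delta(\rho\phi)\|_p}{b}+CN\|D\|_{3p}^3=\mathcal O(N^{-1/2})+N\cdot\mathcal O(N^{-3/2}).$$

This is (A.1). ∎

**Proof of Theorem 1.** The joint density of $y_{1:t}$ is $a_1\cdots a_t$, read as zero once a factor vanishes. The set where a density vanishes has probability zero, so all the $a_s$ are positive for almost all records.

Fix such a record. Since $|x|\le1+|x|^4$, conditions (6a) and (6b) make $|x|\rho_t(x)$ bounded. Proposition 1, with $p=4$ and $\phi$ equal to each coordinate of $x$ in turn, gives (7a).

By (7a), the series $\sum_N|\hat x_t-\hat x_t^N|^4$, started at a sufficiently large $N$, has finite expectation. Its terms therefore tend to zero with probability one, however the runs for different $N$ are coupled. This is (7b). ∎

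*Remark 2.* The first propagation at time $t$ can be rejected only if $D>1$. By (A.2) and Markov's inequality, this has probability $\mathcal O(N^{-k})$ for every $k$. Hence, with probability one, neither repropagation nor the convention of Section 2 is used up to time $t$ once $N$ is large enough.
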